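# QUALIFICATION-FREE MULTIPLIERS FOR LIPSCHITZ PSEUDOCONVEX CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Glover obtained Kuhn-Tucker conditions without a constraint qualification for quasidifferentiable programs with pseudoconvex cone constraints. We determine when differentiability can be dropped. Let the constraint map act from a normed space $X$ into a Banach space $Y$. As in Glover's theorem, the multiplier is attached to a weak* compact family of Dini pseudoconvex scalar constraints, each strictly satisfied at some feasible point; all scalar constraints are assumed quasiconvex. We prove that the conditions hold for all such locally Lipschitz programs, with Michel-Penot subdifferentials, if and only if $X$ is finite dimensional or $Y$ is reflexive. For every other pair of spaces even the Fritz John conditions with Clarke subdifferentials can fail, although Slater's condition holds.

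## 1. Introduction

Optimality conditions needing no constraint qualification were found for convex programs by Ben-Tal, Ben-Israel and Zlobec [2] and Borwein and Wolkowicz [4], and for differentiable pseudoconvex constraints by Craven, Glover and Zlobec [6]. Glover [8, Theorem 4.8] extended them to a cone constraint $-g(x)\in S$ in which $g$ has weak directional derivatives that are sublinear with respect to $S$. For Lipschitz data he treated only finitely many constraints, under the stronger hypothesis of Clarke pseudoconvexity [8, Theorem 4.6]. Both proofs start from a Fritz John theorem and then exclude the abnormal multiplier.

Later Fritz John and Kuhn-Tucker theorems for Lipschitz cone constraints (Glover [9], Glover and Craven [10]) assume that $g$ is compactly Lipschitzian in the sense of Thibault [17]. Without such an assumption, Mordukhovich and Nghia [15] give conditions in coderivative or fuzzy form. For arbitrary families of lower semicontinuous quasiconvex constraints on an Asplund space, Caro, Correa and Hantoute [5] have recently given conditions involving closures and subgradients at nearby points. We seek an exact condition at the minimizer, with one multiplier $\bar v$ and the subdifferential of the scalar function $\bar vg$.

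We show that Glover's condition holds with neither differentiability nor compactness assumptions on a locally Lipschitz $g$, provided $Y$ is reflexive or $X$ is finite dimensional (Theorem 4.1). Dini pseudoconvexity suffices. The same theorem covers, in arbitrary spaces, the compactly Lipschitzian maps and the weakly directionally differentiable ones, with Lipschitz rather than sublinear derivatives. We then construct a counterexample for every remaining pair of spaces (Theorem 4.5).

The usual route to such results is closed, because the Fritz John theorem fails for general Lipschitz maps into Hilbert space (Remark 4.2). We use instead the value function of a rescaled program whose constraints are tightened. The lemmas are in section 3. Section 4 contains the optimality conditions, including a characterization of optimality for pseudoconvex objectives.

## 2. Notation

Let $X$ be a real normed space, $X_0\subset X$ an open convex set, and $Y$ a real Banach space. Their duals are $X'$ and $Y'$. For $V\subset X$ put $V^*=\{w\in X':w\ge0\text{ on }V\}$, and similarly in $Y$. For $Q\subset Y'$ put $Q^*=\{y\in Y:vy\ge0\text{ for all }v\in Q\}$. Thus $Q^{**}$ is the weak* closed convex cone generated by $Q$. We write $vg$ for $v\circ g$.

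For $h:X_0\to\mathbb R$ let
$$D^+h(x,d)=\limsup_{t\downarrow0}t^{-1}[h(x+td)-h(x)].$$
The function $h$ is QCX (quasiconvex) if its sublevel sets are convex. It is PCX(Dini) if $h(x)<h(y)$ implies $D^+h(y,x-y)<0$.

A map $h$ from $X_0$ into a normed space is *radially Lipschitz at $a$* if, for some $L$,
$$\limsup_{t\downarrow0}t^{-1}\|h(a+tx)-h(a+ty)\|\le L\|x-y\|\qquad(x,y\in X).$$
For such a real function the Michel-Penot derivative [13]
$$h^\diamond(a,u)=\sup_{z\in X}\ \limsup_{t\downarrow0}t^{-1}[h(a+tz+tu)-h(a+tz)]$$
is continuous and sublinear in $u$, and subadditive in $h$. Its subdifferential at $u=0$ is denoted by $\partial^\diamond h(a)$.

Two classes of real functions are radially Lipschitz. If $h$ is Lipschitz near $a$, then $\partial^\diamond h(a)$ is contained in the Clarke subdifferential $\partial_Ch(a)$. If $h$ is quasidifferentiable at $a$, that is, $h'(a,\cdot)$ exists and is continuous and sublinear, then $\partial^\diamond h(a)$ is the quasidifferential used in [8].

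A map $g:X_0\to Y$ is *radially compact at $a$* if for each $u\in X$ there is a norm compact set $R(u)\subset Y$ such that, for every $z\in X$,
$$\operatorname{dist}\big(t^{-1}[g(a+tz+tu)-g(a+tz)],R(u)\big)\to0\qquad(t\downarrow0).$$
Compactly Lipschitzian maps have this property. The map $g$ is *weakly directionally differentiable at $a$* if $t^{-1}[g(a+td)-g(a)]$ converges weakly as $t\downarrow0$, for every $d$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a real function $h$ radially Lipschitz at $a$, put
$$\hat h(d)=\lim_{\mathcal U}n[h(a+d/n)-h(a)].$$
Then $\hat h$ is Lipschitz, depends linearly on $h$, and satisfies
$$\hat h(d)\le D^+h(a,d)\le h^\diamond(a,d),\qquad \hat h(z+su)-\hat h(z)\le s\,h^\diamond(a,u)\quad(s>0).\tag{1}$$

Besides elementary convex analysis we use two published results.

PROPOSITION 2.1 ([14, Theorem 2.28]). *Let $Z$ be a reflexive Banach space and $W:Z\to(-\infty,+\infty]$ lower semicontinuous and bounded below. Let $\rho,r>0$ and $W(y_0)<\inf W+\rho$. Then there are $e\in Z$ and $\bar v\in Z'$ with $\|e-y_0\|<r$, $\|\bar v\|\le\rho/r$, $W(e)$ finite, and*
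$$W(y)\ge W(e)+\bar v(y-e)-o(\|y-e\|)\qquad(y\to e).\tag{2}$$

PROPOSITION 2.2 (James [11]). *If $Y$ is not reflexive, there are bounded sequences $(y_j)_{j\ge0}$ in $Y$ and $(p_k)_{k\ge0}$ in $Y'$ with $p_k(y_j)=1$ for $k\le j$ and $p_k(y_j)=0$ for $k>j$.*

## 3. Generalized convexity and tightened constraints

Let $C\subset X_0$ be convex, $f:X_0\to\mathbb R$ and $g:X_0\to Y$. Let $S=H^*$, where $H\subset Y'$. We study the program

(P) Minimize $f(x)$ subject to $x\in C$, $-g(x)\in S$.

Let $F$ be its feasible set and $a\in F$. Following [6, 8], fix a weak* compact (hence bounded) subset $Q$ of
$$H^<=\{v\in H:vg(x)<0\text{ for some }x\in F\},$$
and put
$$D=\{x\in C:vg(x)\le0\text{ for all }v\in H\setminus Q\},\qquad Q_a=\{v\in Q:vg(a)=0\}.$$
Our hypotheses are as follows.

(A1) The function $vg$ is QCX for each $v\in H$, and PCX(Dini) for each $v\in Q$.

(A2) The functions $f$ and $vg$, for each $v\in Q^{**}$, are radially Lipschitz at $a$.

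Under (A1) the sets $D$ and $F$ are convex. Put $K=\operatorname{cone}(D-a)$ and, for $v\in Q_a$,
$$K_v=\{d\in K:D^+(vg)(a,d)<0\}.$$
Lemmas 3.1 and 3.2(i) are essentially [8, Theorem 3.6(ii) and Lemma 4.1]. We include the short proofs, which need no continuity.

LEMMA 3.1. *Let $h$ be QCX and PCX(Dini). If $h(x)<c$ and $h(y)\le c$, then $h<c$ on the open segment from $x$ to $y$.*

Proof. Suppose $h(z)\ge c$ at a point $z$ of this segment. Quasiconvexity gives $h(y)=c$, and also $h(z')\ge c$ for every $z'$ between $z$ and $y$. Hence $D^+h(y,x-y)\ge0$, which contradicts pseudoconvexity. □

LEMMA 3.2. *Assume* (A1) *and* (A2).

(i) *There is $\bar x\in F$ with $vg(\bar x)<0$ for all $v\in Q$.*

(ii) *Each $K_v$ is convex and contains $\bar x-a$. For each $d$, the set $\{v\in Q_a:d\in K_v\}$ is weak\* open in $Q_a$.*

(iii) *If $d\in K$ and $d\in K_v$ for all $v\in Q_a$, then $a+td\in F$ for all small $t>0$.*

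Proof. (i) The weak* open sets $\{v:vg(x)<0\}$, $x\in F$, cover $Q$. Choose a finite subcover, corresponding to $x_1,\dots,x_m$. By Lemma 3.1 the mean of these points will serve as $\bar x$.

(ii) By pseudoconvexity, a point $d\in K$ belongs to $K_v$ exactly when $vg(a+sd)<0$ for some $s>0$ with $a+sd\in X_0$. All three assertions follow, since $\{x:vg(x)<0\}$ is convex.

(iii) For each $v\in Q$ there is $s>0$ with $vg(a+sd)<0$. This holds by hypothesis if $v\in Q_a$, and by (A2) if $vg(a)<0$. By compactness, finitely many values $s_1,\dots,s_m$ serve for all $v\in Q$. Since $vg(a)\le0$, quasiconvexity gives $vg(a+td)\le0$ for all $v\in Q$ and $0<t\le\min s_i$. Also $a+td\in D$ for small $t$. □

The next lemma is a Helly-type reduction of the kind used in semi-infinite programming (compare [3]).

LEMMA 3.3. *Assume* (A1), (A2) *and $Q_a\ne\emptyset$. Let $A$ be a finite dimensional convex set disjoint from $\bigcap_{v\in Q_a}K_v$. Then $A$ is disjoint from $K_{v_1}\cap\dots\cap K_{v_m}$ for some $v_1,\dots,v_m\in Q_a$.*

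Proof. Suppose not, and let $n=\dim\operatorname{span}A$. For each $(v_0,\dots,v_n)\in Q_a^{n+1}$ some $d\in A$ lies in all the $K_{v_i}$. By Lemma 3.2(ii) the same $d$ serves for all neighbouring tuples. By compactness the points $d$ can therefore be chosen from one finite set $E\subset A$.

The sets $\operatorname{co}(E\cap K_v)$, $v\in Q_a$, form a finite family of convex sets, any $n+1$ of which meet. By Helly's theorem they have a common point. This point lies in $A$ and in every $K_v$, a contradiction. □

We now construct multipliers. Obtaining them as subgradients of a value function is a classical idea (see Rockafellar [16]). Here the subgradient is taken at a tightened right-hand side, and only strictly feasible points are compared. No error bound or exact penalty is needed.

LEMMA 3.4. *Let $Z$ be a seminormed space, $P\subset Z$ a convex cone with interior $\Omega$, and $K\subset X$ any convex cone. Let $\Phi:X\to\mathbb R$, let $G:X\to Z$ be Lipschitz, and let $\bar d\in K$ satisfy $y_0:=-G(\bar d)\in\Omega$. Suppose that*
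$$d\in K,\quad -G(d)\in\Omega\quad\Longrightarrow\quad\Phi(d)\ge0,\tag{3}$$
*and that one of the following holds:*

(α) *$Z$ is a reflexive Banach space;*

(β) *$\Phi$ is sublinear, $G$ is positively homogeneous, and $G(d)+G(d')-G(d+d')\in P$ whenever $-G(d),-G(d')\in\Omega$.*

*Then there is a continuous linear functional $\bar v$, nonnegative on $P$, such that $\Lambda=\Phi+\bar vG$ satisfies*
$$\sup_{z\in K,\ s>0}s^{-1}[\Lambda(z+su)-\Lambda(z)]\ge0\qquad(u\in K).\tag{4}$$
*In case* (α), *if the closed ball $B(y_0,r)$ lies in $\Omega$, we may take $\|\bar v\|\le(\Phi(\bar d)+1)/r$.*

Proof. For $y\in\Omega$, call $d$ *admissible for $y$* if $d\in K$ and $-G(d)-y\in P$. Let $V(y)$ be the infimum of $\Phi$ over these $d$, and let $W$ be the lower semicontinuous hull of $V$ on $\Omega$. Since $\Omega+P\subset\Omega$, (3) gives $V\ge W\ge0$. Moreover $V(y_0)\le\Phi(\bar d)$, and
$$W(y-p)\le W(y)\qquad(p\in P,\ y-p\in\Omega).\tag{5}$$

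We first find $e\in\Omega$, with $W(e)$ finite, and $\bar v$ satisfying (2). In case (α), restrict $W$ to $B(y_0,r)$, extend it by $+\infty$, and apply Proposition 2.1 with $\rho=\Phi(\bar d)+1$.

In case (β), let $d,d'$ be admissible for $y,y'$ and let $0<\theta<1$. Then $\theta d+(1-\theta)d'$ is admissible for $\theta y+(1-\theta)y'$, so $V$ is convex. It is bounded above by $\Phi(\bar d)$ on $\Omega\cap(y_0-\Omega)$, a neighbourhood of $e=y_0/2$. Thus $V$ is continuous near $e$, where it equals $W$, and it has a continuous subgradient $\bar v$ at $e$.

In either case, putting $y=e-tp$ in (2) and using (5) shows that $\bar v\ge0$ on $P$.

Choose $y_k\to e$, and $d_k$ admissible for $y_k$, with $\Phi(d_k)\to W(e)$. Fix $u\in K$ and $\varepsilon>0$. Choose $\delta>0$ so that $\|y-e\|<\delta$ implies $y\in\Omega$ and
$$W(y)\ge W(e)+\bar v(y-e)-\varepsilon\|y-e\|.$$
Let $L$ be a Lipschitz constant for $G$, fix $s>0$ with $Ls\|u\|<\delta/2$, and put $h_k=G(d_k+su)-G(d_k)$. For large $k$ we have $\|y_k-h_k-e\|<\delta$, and $d_k+su$ is admissible for $y_k-h_k$. Hence
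$$\Phi(d_k+su)\ge W(e)+\bar v(y_k-e)-\bar vh_k-\varepsilon\|y_k-e\|-\varepsilon Ls\|u\|.$$
It follows that
$$\liminf_k s^{-1}[\Lambda(d_k+su)-\Lambda(d_k)]\ge-\varepsilon L\|u\|.$$
As $\varepsilon$ is arbitrary, (4) holds. □

## 4. Optimality conditions

### (A) Necessary conditions

THEOREM 4.1. *Let* (P) *attain a local minimum at $a$. Assume* (A1), (A2) *and any one of the following:*

(a) *$Y$ is reflexive and $g$ is radially Lipschitz at $a$;*

(b) *$X$ is finite dimensional;*

(c) *$g$ is weakly directionally differentiable at $a$;*

(d) *$g$ is radially compact at $a$.*

*Then there is $\bar v\in Q_a^{**}\subset S^*$ such that*
$$0\in\partial^\diamond f(a)+\partial^\diamond(\bar vg)(a)-(D-a)^*,\qquad\bar vg(a)=0.\tag{6}$$
*In case* (a), *$\bar v$ can be chosen to satisfy the stronger condition*
$$0\in\partial^\diamond(f+\bar vg)(a)-(D-a)^*.\tag{7}$$

Proof. Put $\varphi=f^\diamond(a,\cdot)$. Every element of $Q_a^{**}$ vanishes at $g(a)$. By the sum rule for continuous convex functions, (6) therefore amounts to
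$$\varphi(u)+(\bar vg)^\diamond(a,u)\ge0\qquad(u\in K),\tag{8}$$
and (7) amounts to $(f+\bar vg)^\diamond(a,\cdot)\ge0$ on $K$. Lemma 3.2(iii), local minimality and (1) give
$$d\in K,\quad d\in K_v\text{ for all }v\in Q_a\quad\Longrightarrow\quad0\le\hat f(d)\le\varphi(d).\tag{9}$$
If $Q_a$ is empty we may thus take $\bar v=0$. Assume otherwise, and put $\bar d=\bar x-a$, with $\bar x$ as in Lemma 3.2.

In cases (a), (c) and (d) the weak limit
$$G(d)=\lim_{\mathcal U}n[g(a+d/n)-g(a)]$$
exists in $Y$ for every $d$, and $vG=\widehat{vg}$ for $v\in Q^{**}$. By (1) and Lemma 3.2(ii), $vG(\bar d)<0$ for all $v\in Q_a$. By compactness there is $c>0$ with
$$vG(\bar d)\le-c\qquad(v\in Q_a).\tag{10}$$
Let $P=Q_a^*$. As $Q_a$ is bounded, weak* compact and does not contain $0$, the interior of $P$ is
$$\Omega=\{y:vy>0\text{ for all }v\in Q_a\}.$$
If $d\in K$ and $-G(d)\in\Omega$, then for each $v\in Q_a$ we have $vg(a+d/n)<0$ for some $n$, so $d\in K_v$. Thus (9) gives (3) both for $\Phi=\hat f$ and for $\Phi=\varphi$.

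*Case* (a). The map $G$ is Lipschitz, because the norm is weakly lower semicontinuous. Apply Lemma 3.4(α) with $Z=Y$ and $\Phi=\hat f$. We obtain $\bar v\in Q_a^{**}$ for which (4) holds with $\Lambda=\widehat{f+\bar vg}$. By (1), $(f+\bar vg)^\diamond(a,\cdot)\ge0$ on $K$. This proves (7), and hence (6).

*Case* (c). Here $G$ is the weak directional derivative, and is positively homogeneous. Let $N(v)$ be the least Lipschitz constant of $vG$. It is norm lower semicontinuous in $v$, and by (A2) it is finite on the complete metric space $Q^{**}$. By Baire's theorem there are $v_0\in Q^{**}$ and $\eta>0$ such that $N$ is bounded on $Q^{**}\cap B(v_0,\eta)$. Since $N(v)\le N(v_0+v)+N(v_0)$, it is bounded on $Q^{**}\cap B(0,\eta)$, and so on $Q_a$.

Let $Z$ be $Y$ with the seminorm $\max_{v\in Q_a}|vy|$. We have shown that $G:X\to Z$ is Lipschitz. The interior of $P$ in $Z$ is again $\Omega$, and continuous linear functionals on $Z$ belong to $Y'$.

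To verify (β) we use a known property of homogeneous quasiconvex functions (see Crouzeix [7]). For $v\in Q_a$ the function $vG$ is quasiconvex, being a pointwise limit of quasiconvex difference quotients. Suppose $vG(d)=-\alpha<0$ and $vG(d')=-\beta<0$. The point $(d+d')/(\alpha+\beta)$ lies between $d/\alpha$ and $d'/\beta$, so $vG(d+d')\le-\alpha-\beta$. Thus Lemma 3.4(β) applies with $\Phi=\varphi$. Since $\varphi(z+su)-\varphi(z)\le s\varphi(u)$, (4) and (1) give (8).

*Cases* (b) *and* (d). Let $M$ be a finite dimensional subspace of $X$ containing $\bar d$. By (9), Lemma 3.3 applies to $A=\{d\in K\cap M:\varphi(d)<0\}$. Hence there are $v_1,\dots,v_m\in Q_a$ with $\varphi\ge0$ on $M\cap K_{v_1}\cap\dots\cap K_{v_m}$.

We have $\widehat{v_ig}(\bar d)<0$. Also $d\in K$ and $\widehat{v_ig}(d)<0$ imply $d\in K_{v_i}$. So Lemma 3.4(α) applies to the cone $K\cap M$, the function $\varphi$ and the map $(\widehat{v_1g},\dots,\widehat{v_mg})$ into $\mathbb R^m$, with the maximum norm and the cone $\mathbb R^m_+$. It yields $\lambda_i\ge0$ such that $v_M=\sum\lambda_iv_i$ satisfies
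$$\varphi(u)+(v_Mg)^\diamond(a,u)\ge0\qquad(u\in K\cap M).\tag{11}$$
In case (b), take $M=X$.

In case (d), (10) allows $r=c/2$ in Lemma 3.4, so we may take $\sum\lambda_i\le2(\varphi(\bar d)+1)/c$ for every $M$. The net $(v_M)$, directed by inclusion, is then bounded. A subnet converges weak* to some $\bar v\in Q_a^{**}$, and the convergence is uniform on norm compact sets. Along this subnet,
$$|(v_Mg)^\diamond(a,u)-(\bar vg)^\diamond(a,u)|\le\max_{y\in R(u)}|(v_M-\bar v)y|\to0 .$$
Each $u\in K$ eventually lies in $M$, so (11) gives (8). □

REMARK 4.2. For Banach $Y$, the hypotheses of [8, Theorem 4.8] imply (A1) (by [8, Theorem 3.6]), (A2) and (c), and (6) is then Glover's condition (29). Case (d) covers the compactly Lipschitzian maps of [9, 10].

Cases (a) and (b) cannot be deduced from a general Fritz John theorem of the same form. Let $X=\mathbb R$, $Y=\mathbb R\times L^2(\mathbb R)$ and $S=\{(\alpha,\eta):\|\eta\|\le\alpha\}$. Let $\omega(s)$ be the translate by $s$ of a fixed smooth, compactly supported unit vector of $L^2(\mathbb R)$. Put $\gamma(x)=2|x|\,\omega(-\log|x|)$ and $\gamma(0)=0$. Then $\gamma$ is Lipschitz, and $\gamma'(x)\to0$ weakly as $x\to0$.

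For $g(x)=(-x,\gamma(x))$ the only feasible point is $0$. For $v=(\alpha,\eta)\in S^*$ the function $vg$ is $C^1$ with $(vg)'(0)=-\alpha$. So the objective $f(x)=-x$ has no nonzero Fritz John multipliers.

Now take instead $g(x)=(-x(3+\sin\log|x|),\kappa\gamma(x))$, $g(0)=0$, with $\kappa>0$ small, and $H=Q=\{(1,\eta):\|\eta\|\le1\}$. Each $vg$, $v\in H$, has slope at most $-1$, so (A1) holds and Theorem 4.1 applies at $0$. This map satisfies neither (c) nor (d).

REMARK 4.3. For constraints $g_i(x)\le0$, $i=1,\dots,n$, take $H$ to be the coordinate functionals and $Q=H^<$. Case (a) then contains both Theorems 4.6 and 4.10 of [8], which are presented there as independent results. It also applies to the constraint function equal to $x$ for $x\le0$ and to $x^2$ for $x\ge0$, which at $0$ is neither Clarke pseudoconvex nor quasidifferentiable. For finitely many nonsmooth constraints, related multiplier rules under constraint qualifications are given in [1, 12, 16, 18].

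### (B) A characterization of optimality

The function in Remark 4.3 is PCX(Dini) and has $0$ as a Michel-Penot subgradient at a point which is not a minimizer. So (6) is not sufficient for a PCX(Dini) objective. Excluding this subgradient restores sufficiency.

THEOREM 4.4. *Let $f$ and $g$ be Lipschitz near $a\in F$. Assume* (A1) *and one of* (a)–(d). *Let $f$ be QCX and PCX(Dini), and suppose $a$ does not minimize $f$ on $X_0$. Then $a$ is a global minimizer of* (P) *if and only if there are $\bar v\in Q_a^{**}$ and a nonzero $w\in\partial^\diamond f(a)$ with*
$$0\in w+\partial^\diamond(\bar vg)(a)-(D-a)^*.\tag{12}$$

Proof. Let $K_f=\{d:D^+f(a,d)<0\}$. It consists of the positive multiples of the vectors $x-a$ with $f(x)<f(a)$, so it is nonempty and convex. It is open because $D^+f(a,\cdot)$ is Lipschitz.

(Necessity) The set $K_f$ is disjoint from the convex set $F-a$. Hence some nonzero $\ell\in X'$ is nonpositive on $K_f$ and nonnegative on $F-a$. Theorem 4.1 for the objective $\ell$ gives $v\in Q_a^{**}$ with
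$$0\in\ell+\partial^\diamond(vg)(a)-(D-a)^*.$$
By Lemma 3.1, every $x$ with $f(x)\le f(a)$ is a limit of points where $f<f(a)$. So $a$ minimizes $-\ell$ on $X_0$ subject to $f(x)-f(a)\le0$. Theorem 4.1(a), with $Y=\mathbb R$ and $H=Q=\{1\}$, gives $\ell\in\lambda\,\partial^\diamond f(a)$ for some $\lambda\ge0$. As $\ell\ne0$, we have $\lambda>0$. Take $w=\ell/\lambda$ and $\bar v=v/\lambda$.

(Sufficiency) Let $x\in F$ satisfy $vg(x)<0$ for all $v\in Q_a$. By compactness of $Q_a$ and continuity of $g$ at $a$, we have $vg(x)\le vg(y)$ for all $v\in Q_a$ and all $y$ in some neighbourhood of $a$. For these $y$ and $0<t<1$, quasiconvexity gives
$$v[g(y+t(x-y))-g(y)]\le0$$
for all $v\in Q_a$, and therefore for $v=\bar v$. Put $y=a+tz$, so that $y+t(x-y)=a+tz+t(x-a)-t^2z$. As $g$ is Lipschitz near $a$, we obtain $(\bar vg)^\diamond(a,x-a)\le0$. Then (12) gives $w(x-a)\ge0$. By Lemmas 3.1 and 3.2(i) such points $x$ are dense in $F$, so $w\ge0$ on $F-a$.

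The same argument gives $f^\diamond(a,x-a)\le0$ whenever $f(x)<f(a)$. Thus $w\le0$ on the open set $K_f$, and since $w\ne0$ the inequality is strict. Hence no $x\in F$ has $f(x)<f(a)$. □

### (C) The restriction on the spaces

THEOREM 4.5. *Let $X$ be infinite dimensional and $Y$ not reflexive. Then there is a program* (P), *with $C=X_0=X$ and $H$ weak\* compact, having the following properties.*

(i) *The objective $f$ is continuous and linear, and $g$ is Lipschitz on bounded sets.*

(ii) *For each $v\in H$ the function $vg$ is $C^\infty$, QCX and pseudoconvex.*

(iii) *$-g(\bar x)\in\operatorname{int}S$ for some $\bar x$, and $H^<=H$.*

(iv) *The point $0$ is a global minimizer, but $0\in\lambda f+\partial_C(vg)(0)$ with $\lambda\ge0$ and $v\in S^*$ only if $\lambda=0$ and $v=0$.*

Proof. Take $(y_j)$ and $(p_k)$ from Proposition 2.2, and let $B=\sup\|y_j\|$. Choose $e_k\in X$ and $\xi_k\in X'$ $(k\ge0)$ with $\xi_i(e_k)=\delta_{ik}$, scaled so that $\|\xi_k\|\le4^{-k}$. For $k\ge1$ put
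$$\varepsilon_k=2^{-k},\qquad \ell_k=\xi_0+\xi_k,\qquad \sigma_k(s)=\varepsilon_k\arctan(s/\varepsilon_k),$$
$$z_k=y_{k-1}-y_k,\qquad q_k=p_0-(1-\varepsilon_k)p_k.$$
Then $q_i(y_0)=1$ and $q_i(z_k)=(1-\varepsilon_k)\delta_{ik}$.

Let $H$ be the weak* closure of $\{q_k:k\ge1\}$, and $S=H^*$. The set $H$ is bounded and weak* compact. Any $q\in H$ other than the $q_k$ is a cluster point of that sequence, so $q(y_0)=1$ and $q(z_k)=0$ for all $k$. In particular $y_0\in\operatorname{int}S$. Define
$$f=-\sum_{k\ge1}\varepsilon_k\ell_k,\qquad g(x)=\xi_0(x)y_0+\sum_{k\ge1}\Big[\frac{\xi_k(x)}{1-\varepsilon_k}-\sigma_k(\ell_kx)\Big]z_k .$$
Both series converge absolutely, and $g(0)=0$.

(i) It suffices to bound the derivatives of $T_n(x)=\sum_{k\le n}\sigma_k(\ell_kx)z_k$ on bounded sets, uniformly in $n$. The numbers
$$c_k=\sigma_k'(\xi_0x)=\big(1+4^k(\xi_0x)^2\big)^{-1}$$
lie in $[0,1]$ and are nonincreasing in $k$. The sums $z_1+\dots+z_k=y_0-y_k$ have norm at most $2B$. Summation by parts therefore gives $\|\sum_{k\le n}c_kz_k\|\le2B$. Since $|\sigma_k'|\le1$ and $|\sigma_k''|\le2^k$,
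$$|\sigma_k'(\ell_kx)\,\ell_k(u)-c_k\,\xi_0(u)|\le(2^{-k}\|x\|+4^{-k})\|u\|.$$
As $\|z_k\|\le2B$, we conclude that $\|T_n'(x)\|\le2B(2+\|x\|)$.

(ii) We have $q_kg=\psi_k\circ\ell_k$, where $\psi_k(s)=s-(1-\varepsilon_k)\sigma_k(s)$ is smooth, $\psi_k(0)=0$ and $\psi_k'\ge\varepsilon_k>0$. For the other $q\in H$ we have $qg=\xi_0$. All these functions have the stated properties.

(iii) For $\bar x=-e_0$ we have $\xi_0(\bar x)=\ell_k(\bar x)=-1$, so $qg(\bar x)<0$ for all $q\in H$. By compactness, $-g(\bar x)\in\operatorname{int}S$.

(iv) A feasible $x$ has $\ell_k(x)\le0$ for all $k$, so $f(x)\ge0=f(0)$. Suppose $\lambda f+w=0$, where $w\in\partial_C(vg)(0)$. Only the $k$th term of the series for $g$ varies in the direction $e_k$ $(k\ge1)$. The derivative of $vg$ in that direction is
$$\big[(1-\varepsilon_k)^{-1}-\sigma_k'(\ell_kx)\big]v(z_k),$$
which is continuous in $x$. Hence $w(e_k)=\varepsilon_kv(z_k)/(1-\varepsilon_k)$. Since $f(e_k)=-\varepsilon_k$, it follows that $v(z_k)=\lambda(1-\varepsilon_k)$. Summing,
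$$\lambda n/2\le v(y_0-y_n)\le2B\|v\|\qquad\text{for all }n.$$
Thus $\lambda=0$, and $v(z_k)=0$ for all $k$. Now $vg=v(y_0)\xi_0$, and $w=0$ forces $v(y_0)=0$. As $v\in S^*$ and $y_0\in\operatorname{int}S$, this gives $v=0$. □

COROLLARY 4.6. *For a normed space $X$ and a Banach space $Y$ the following are equivalent.*

(i) *$X$ is finite dimensional or $Y$ is reflexive.*

(ii) *For every program* (P) *in these spaces with $f$ and $g$ locally Lipschitz, every weak\* compact $Q\subset H^<$ for which* (A1) *holds, and every local minimizer $a$, some $\bar v\in Q^{**}$ satisfies* (6).

(iii) *Statement* (ii) *holds with $\partial_C$ in place of $\partial^\diamond$.*

Proof. Theorem 4.1 gives (i) ⇒ (ii), and the inclusion $\partial^\diamond\subset\partial_C$ gives (ii) ⇒ (iii). If (i) fails, take the program of Theorem 4.5 with $Q=H$ and $a=0$. Then $D=X$, so $(D-a)^*=\{0\}$, and (iii) fails. □
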